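# On minimal families of linear smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The second order risk of a penalized least squares estimator in a partial linear model is the quadratic risk of a diagonal linear smoother, and adaptive procedures choose this smoother from a finite family. We ask how small the family can be if, for every square summable signal, its best risk must be within the factor $1+\varepsilon$ of the best risk in a given class. For Pinsker filters and splines with bandwidths in $[1,W]$ the answer has the order $\varepsilon^{-1/2}\log W$, and we find the exact constants as $W\to\infty$ and then $\varepsilon\to0$. For the class of all monotone smoothers of length $W\ge\varepsilon^{-2}$, the smallest family of monotone smoothers has
$$\exp\Big\{\frac{\pi+o(1)}{4\sqrt{3\varepsilon}}\log\frac1\varepsilon\Big\}\log W$$
members as $\varepsilon\to0$. If non-monotone members are allowed, the order of the exponent drops to $\varepsilon^{-1/2}$. For comparison we show that, in the Gaussian sequence model, unbiased risk minimization over the whole monotone class has worst-case regret of the optimal order $W^{1/3}$.

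## 1 Introduction

Consider the partial linear model
$$Y_i=\theta^TZ_i+m(X_i)+\xi_i,\qquad i=1,\dots,n,$$
with noise variance $\sigma^2$, and let $\nu_k$ be the Fourier coefficients of the nuisance function $m$ in the spline basis. A penalized least squares estimator $\widehat\theta$ is specified by the weights $h_k\in[0,1]$ with which it shrinks these coefficients. Under the conditions of Theorem 1 in Golubev and Härdle (2000),
$$\mathbf E(\widehat\theta-\theta)(\widehat\theta-\theta)^T=(ZZ^T)^{-1}\Big\{\sigma^2+[1+o(1)]\Big[\sum_k(1-h_k)^2\nu_k^2+\frac{\sigma^2}{n}\sum_kh_k^2\Big]\Big\}.\tag{1}$$

Golubev and Härdle choose $h$ by unbiased risk estimation from a family with $O(n)$ members. Every member has to be tried, so small families are desirable. In their Remark 1 they replace the Pinsker filters with bandwidths in $[1,n]$ by an exponential grid of about $\varepsilon^{-1}\log n$ filters. For every $\nu\in\mathbf l_2$ this increases the best second order term by at most the factor $1+\varepsilon$.

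The present paper asks for the *smallest* family with this guarantee. We allow the family to contain smoothers from outside the class that it replaces. Somewhat unexpectedly, this matters: the smallest substitute for the splines does not consist of splines, and the smallest substitute for the monotone smoothers does not consist of monotone smoothers.

The closest earlier work comes from two directions. In optimization, $O(\varepsilon^{-1/2})$ points are known to approximate various regularization paths for a given data set; see Giesen, Müller, Laue and Swiercy (2012), Mairal and Yu (2012), and Ndiaye, Le, Fercoq, Salmon and Takeuchi (2019). The square root is that of polytope approximation (Dudley (1974)), and our families are approximate convex Pareto sets in the sense of Diakonikolas and Yannakakis (2008). Here, however, one family must work for all signals, the number of objectives is unbounded, and we look for exact constants.

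In statistics, monotone smoothers are usually approximated by blockwise constant ones; see Cavalier and Tsybakov (2001). Kotłowski, Koolen and Malek (2016) observed that rounding the values of an isotonic fit has a quadratic cost, and they used arcsine levels for the entropic loss. We borrow both ideas. Their nets keep all jump positions, which in our problem gives $W^{O(1/\sqrt\varepsilon)}$ members. We know of no earlier determination of the minimal size for the classes below.

## 2 Minimal families

We leave out the finitely many unpenalized coordinates and rescale $\nu$ so that $\sigma^2/n=1$. A *smoother* is a sequence $h\in\mathbf l_2$ with entries in $[0,1]$. The second order term in (1) becomes
$$R(h,\nu)=\sum_{k\ge1}(1-h_k)^2\nu_k^2+\|h\|^2 .$$
Given a class $\mathcal H$ of smoothers and $\varepsilon>0$, we say that a smoother $g$ *serves* $\nu$ if
$$R(g,\nu)\le(1+\varepsilon)\inf_{h\in\mathcal H}R(h,\nu).$$
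Let $N(\mathcal H,\varepsilon)$ be the least cardinality of a family $\mathcal G$ such that every $\nu\in\mathbf l_2$ is served by some $g\in\mathcal G$. Let $N_0(\mathcal H,\varepsilon)$ be the same quantity under the restriction $\mathcal G\subset\mathcal H$.

We begin with the three classes considered by Golubev and Härdle. The projection smoothers are $h_k=\mathbf 1\{k\le w\}$ with integer $w\in[1,W]$. The Pinsker filters and the splines are $h^w_k=\varphi(x_k/w)$, $w\in[1,W]$, where respectively
$$\varphi(x)=[1-x^\beta]_+\qquad\text{and}\qquad\varphi(x)=(1+x^{2\beta})^{-1}.$$
Here $\beta\ge1$, $0<x_1\le x_2\le\dots$ and $x_k/k\to1$. This covers the spline eigenvalues $\lambda_k\sim ck^{2\beta}$.

**Theorem 1** *For each of the three classes, the lower and upper limits of $N_0/\log W$ and $N/\log W$ as $W\to\infty$ are equivalent, as $\varepsilon\to0$, to the following quantities.*

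| Class | $N_0/\log W$ | $N/\log W$ |
|---|---|---|
| projections | $1/\varepsilon$ | $1/\varepsilon$ |
| Pinsker filters | $\frac12\sqrt{\beta/\varepsilon}$ | $\frac12\sqrt{\beta/\varepsilon}$ |
| splines | $\frac12\sqrt{2\beta/\varepsilon}$ | $\frac12\sqrt{(\beta-1/2)/\varepsilon}$ |

Thus the grid with ratio $1+\varepsilon$ is optimal for projections, while for Pinsker filters the ratio can be raised to about $\exp(2\sqrt{\varepsilon/\beta})$. For splines, a slight deformation of the weights saves a further factor exceeding $\sqrt2$ over the best grid of splines.

All these smoothers have decreasing weights. To compete with every shape of decrease at once, consider
$$\mathcal M_W=\{h:\ 1\ge h_1\ge\dots\ge h_W\ge0,\ \ h_k=0\text{ for }k>W\}.$$
Our main result concerns this class.

**Theorem 2** *As $\varepsilon\to0$, uniformly in $W\ge\varepsilon^{-2}$,*
$$\log\frac{N_0(\mathcal M_W,\varepsilon)}{\log W}=\frac{\pi+o(1)}{4\sqrt{3\varepsilon}}\log\frac1\varepsilon.\tag{2}$$
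*There are absolute constants $c,C>0$ such that for all sufficiently small $\varepsilon$ and all $W\ge\varepsilon^{-2}$*
$$\frac c{\sqrt\varepsilon}\le\log\frac{N(\mathcal M_W,\varepsilon)}{\log W}\le\frac C{\sqrt\varepsilon}.\tag{3}$$

The order in (3) is that of the $\mathbf L_2$ entropy of monotone functions at radius $\sqrt\varepsilon$ (Birman and Solomjak (1967)). Formula (2) shows that a net of monotone functions of this size cannot do the job. The reason is that the best monotone smoother may lie on the boundary of $\mathcal M_W$, where misplacing a jump has a first order cost. A monotone substitute must therefore locate about $\pi/\sqrt{12\varepsilon}$ jumps very precisely. A non-monotone substitute only needs to locate them correctly on average.

It is natural to compare the loss due to a finite family with the loss due to estimating the risk. We do this in the model
$$y_k=\nu_k+\xi_k,\qquad k=1,\dots,W,\qquad \xi_k\ \text{i.i.d. }\mathcal N(0,1),\tag{4}$$
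where $R(h,\nu)$ is the exact risk of $hy=(h_ky_k)$. Put $D(\nu)=\min_{h\in\mathcal M_W}R(h,\nu)$ and
$$\widehat h=\arg\min_{h\in\mathcal M_W}\sum_{k=1}^W\big[(1-h_k)^2y_k^2+2h_k-1\big].\tag{5}$$
This is the monotone modulation estimator of Beran and Dümbgen (1998). It is also Mallows averaging of nested models (Hansen (2007)) over the whole simplex of weights. The uniform bounds on its regret known to us have the order $\sqrt W$; see Beran and Dümbgen (1998) and Ma, Foster and Stine (2014).

**Theorem 3** *There are absolute constants $c,C>0$ such that in the model (4), for all $W\ge2$ and all $\nu$,*
$$\mathbf E\|\widehat hy-\nu\|^2\le D(\nu)+C\big[D(\nu)^{1/3}+\log W\big].$$
*For any estimator $\widetilde\nu$ and any integer $T\in[1,W]$ there is $\nu$ with $D(\nu)\le T$ and*
$$\mathbf E\|\widetilde\nu-\nu\|^2\ge D(\nu)+cT^{1/3}.$$

Remark 1. The grid of Golubev and Härdle has a stronger property: for each $w$, a single member $g$ satisfies $R(g,\nu)\le(1+\varepsilon)R(h^w,\nu)$ for all $\nu$. This forces $\|g\|^2\le(1+\varepsilon)\|h^w\|^2$ and $g_k\ge h_k^w-\varepsilon/2$. Hence $\|g\|^2$ determines a large $w$ up to the factor $1+O(\varepsilon)$, and the order $\varepsilon^{-1}\log W$ is then necessary. An oracle inequality uses only the minimum of the risk over the family, so it allows $g$ to depend on $\nu$.

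Remark 2. Let $W=\lfloor n^a\rfloor$, $a>0$, and allow $n$ members. By Theorem 2 the best accuracy with respect to $\mathcal M_W$ is
$$\varepsilon=\Big[\frac{\pi^2}{12}+o(1)\Big]\Big(\frac{\log\log n}{\log n}\Big)^2$$
for monotone families, and it has the order $\log^{-2}n$ for arbitrary ones.

No rule for selecting a member in the model (4) avoids this loss. The proof of (3) gives a signal with $D(\nu)\asymp W$ and $\min_{\mathcal G}R(g,\nu)\ge(1+c\log^{-2}n)D(\nu)$. Since $\|gy-\nu\|$ is a 1-Lipschitz function of $\xi$, Gaussian concentration yields
$$\mathbf E\min_{\mathcal G}\|gy-\nu\|\ge\min_{\mathcal G}R(g,\nu)^{1/2}-1-\sqrt{2\log n}.$$
So at this signal every selection rule has relative regret of order at least $\log^{-2}n$, whereas that of (5) is $O(W^{-2/3})$.

Remark 3. We do not determine the constants in (3) or in Theorem 3. Theorem 3 concerns the model (4) and does not refine the $o(1)$ in (1).

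## 3 Proof of Theorems 1–3

We first record two identities. For $h_k<1$ let
$$Q(h,g)=\sum_k\frac{(g_k-h_k)^2}{1-h_k}\ \ge\ \|g-h\|^2.$$

**Lemma 1** *(a) If $\nu_k^2=h_k/(1-h_k)$, then $R(g,\nu)=\sum_kh_k+Q(h,g)$ for every smoother $g$.*

*(b) Let $\nu\in\mathbf R^W$ and $S_k=\sum_{j\le k}\nu_j^2$, and let $\bar S$ be the least concave majorant of $S$ on $\{0,\dots,W\}$. Put $\tau_k=\bar S_k-\bar S_{k-1}$ and $h_k=\tau_k/(1+\tau_k)$. Then for $g\in\mathcal M_W$, with $F_k=(1-g_k)^2$,*
$$R(g,\nu)=\sum_kh_k+Q(h,g)+\sum_{k<W}(F_{k+1}-F_k)(\bar S_k-S_k).\tag{6}$$
*The last sum is nonnegative, and it vanishes if $g$ jumps only where $h$ does. In particular $D(\nu)=\sum_kh_k$.*

Proof. If $h=\tau/(1+\tau)$, then $(1-g)^2\tau+g^2=h+(g-h)^2/(1-h)$. This gives (a). Summing $\sum_kF_k(\nu_k^2-\tau_k)$ by parts gives (6). Finally, $\bar S=S$ at the vertices of $\bar S$. □

We call the sequence $h$ in (b) the *oracle* of $\nu$.

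**Proof of Theorem 1.** *Projections.* The cut-offs $\min\{\lfloor(1+\varepsilon)^j\rfloor,W\}$ give the upper bound. Conversely, take $\nu_k=A\mathbf 1\{k\le w\}$. Some member $g$ of a finite family must serve these signals for arbitrarily large $A$. Then $g_k=1$ for $k\le w$, and $w\le\|g\|^2\le(1+\varepsilon)w$. Hence $[1+o(1)]\log W/\log(1+\varepsilon)$ members are needed.

*Notation for the other two classes.* Put $f=1-\varphi$ and
$$I_j=\int_0^\infty\varphi^j\,dx,\qquad J=\frac1{I_1}\int_0^\infty\frac{(x\varphi')^2}{f}\,dx.$$
For Pinsker filters $J=\beta$. For splines $x\varphi'=-2\beta\varphi f$, and integration by parts gives
$$I_j-I_{j+1}=\int_0^\infty\varphi^jf\,dx=\frac{I_j}{2\beta j},\qquad J=\beta-\frac12.\tag{7}$$
If $\chi$ is bounded, continuous and $O(x^{-2})$ at infinity, then $w^{-1}\sum_k\chi(x_k/w)\to\int\chi$ as $w\to\infty$. Fix $\eta\in(0,1)$ and then a small $\varepsilon$. We choose $w_0$ so large that, for bandwidths above $w_0/2$, the finitely many such approximations used below have relative error at most $\varepsilon^2$.

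*Lower bound for $N$.* Consider the signals associated with $h^w$ by Lemma 1(a). Suppose that $g$ serves two of them, with bandwidths $v\ge w\ge w_0$. Then $Q(h^w,g)\le\varepsilon\sum_kh^w_k$, so that $\|g\|^2=[1+O(\sqrt\varepsilon)]I_2w$. The same holds for $v$, and hence $v/w=1+O(\sqrt\varepsilon)$. By the Cauchy–Schwarz inequality,
$$\sum_k\frac{(h^v_k-h^w_k)^2}{2-h^v_k-h^w_k}\le Q(h^w,g)+Q(h^v,g)\le[2+o(1)]\varepsilon I_1w.$$
The left-hand side increases in $v$. At $v=we^\delta$ with $\delta^2=4(1+\eta)\varepsilon/J$, it equals $[1+o(1)]\delta^2JI_1w/2$ by dominated convergence, and this exceeds the right-hand side. Therefore $v<we^\delta$, and $N\ge\delta^{-1}\log(W/w_0)$.

*Upper bound for $N_0$.* A family $\mathcal G$ is sufficient if for each $w$ there is a random $g\in\mathcal G$ with
$$\mathbf E(1-g_k)^2\le(1+\varepsilon)(1-h^w_k)^2\ \text{ for all }k,\qquad\mathbf E\|g\|^2\le(1+\varepsilon)\|h^w\|^2.\tag{8}$$
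Indeed, then $\min_{\mathcal G}R(g,\nu)\le\mathbf ER(g,\nu)\le(1+\varepsilon)R(h^w,\nu)$.

Write $f^2(x)=\Phi(x^\gamma)$. For Pinsker filters $\gamma=2\beta$ and $\Phi(z)=\min(z,1)$. For splines $\gamma=4\beta$ and $\Phi(z)=z/(1+\sqrt z)^2$. In both cases $\Phi$ is concave and nondecreasing, with $\Phi(0)=0$. So the first part of (8) holds for $g=h^v$ whenever $\mathbf Ev^{-\gamma}\le(1+\varepsilon)w^{-\gamma}$. In particular, rounding $w$ down to a grid with ratio $(1+\varepsilon)^{1/\gamma}$ covers $[1,w_0]$ by a number of smoothers that does not depend on $W$.

For $w\ge w_0$ use the grid $e^{j\delta}\le W$, completed by $W$, where $\delta^2=8(1-\eta)\varepsilon/\gamma$. Let $v$ take two adjacent grid values, with $\mathbf Ev^{-\gamma}=(1+\varepsilon)w^{-\gamma}$. The Taylor formula for $z^{-1/\gamma}$ gives
$$\mathbf Ev\le w(1+\varepsilon)^{-1/\gamma}\big[1+(\gamma+1)\delta^2/8+O(\delta^3)\big]\le w[1+(1-\eta)\varepsilon].$$
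This proves (8) with $\delta^{-1}\log W+O(1)$ members. Letting $\eta\to0$ settles the Pinsker filters and gives the upper bound on $N_0$ for splines.

*Lower bound on $N_0$ for splines.* Let $\nu$ have only the first coordinate, with $\nu_1^2x_1^\gamma=I_2w^{\gamma+1}/\gamma$. For large $w$ no $h^v$ with $v<w_0$ serves it. Increasing $w_0$ if necessary, we have for $v=we^t\ge w_0$
$$R(h^v,\nu)=[1+O(\varepsilon^2)]\,I_2w\,(e^{-\gamma t}/\gamma+e^t).$$
The last factor is convex in $t$ and equals $(1+1/\gamma)[1+\gamma t^2/2+O(t^3)]$ near zero. Hence $h^v$ serves $\nu$ only if $|t|\le[1+o(1)]\sqrt{2\varepsilon/\gamma}$, as required.

*Upper bound on $N$ for splines.* Put $\varepsilon'=(1-\eta)\varepsilon$, $\delta^2=4\varepsilon'/J$ and
$$p=\beta^2\varphi(3\varphi-1),\qquad F=f^2(1+\varepsilon'-\delta^2p),\qquad\widetilde\varphi=\big[1-\sqrt F\big]_+.$$
We use the smoothers $\widetilde\varphi(x_k/v)$ with $\log v\in\delta\mathbf Z$. If $\log w=(j+z)\delta$ with $|z|\le1/2$, let $\delta^{-1}\log v$ equal $j-1$, $j$, $j+1$ with probabilities
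$$\tfrac12(\tfrac12-z)^2,\qquad\tfrac34-z^2,\qquad\tfrac12(\tfrac12+z)^2.$$
Then $\log(v/w)$ has mean zero and variance $\delta^2/4$, whatever $z$ is. The second derivative of $f^2$ with respect to $\log x$ is $8f^2p$, and the third is $O(f^2)$. Hence, uniformly in $x$,
$$\mathbf EF(x/v)=f^2(x/w)[1+\varepsilon'+O(\varepsilon^{3/2})],$$
which gives the first part of (8).

Next, $\widetilde\varphi=[\varphi-r]_+$, where $r=f(\varepsilon'-\delta^2p)/2+O(\varepsilon^2)$, and $r>0$ wherever $\varphi$ is below a fixed positive constant. It follows that $|\widetilde\varphi^2-\varphi^2+2\varphi r|\le C\varepsilon\min(\varepsilon,\varphi)$. The integral of this bound is $o(\varepsilon)$. Since $\mathbf Ev=w[1+\delta^2/8+O(\delta^3)]$, we obtain
$$\frac{\mathbf Ev}w\int\widetilde\varphi^2=I_2-\varepsilon'(I_1-I_2)+\delta^2\Big(\int\varphi fp+\frac{I_2}8\Big)+o(\varepsilon).$$
By (7) the coefficient of $\delta^2$ equals $\beta I_2/4=JI_1/4$. So the right-hand side is $I_2[1+\varepsilon'+o(\varepsilon)]$, and (8) holds for $w\ge w_0$. The family has $\delta^{-1}\log W+O(1)$ members. □

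We turn to monotone smoothers. The next two lemmas discretize the values of the oracle and the positions of its jumps.

**Lemma 2** *For small $\alpha>0$ there are $\lceil1/\alpha\rceil$ sets of levels $1=a_0>\dots>a_m=0$, each satisfying*
$$m=\frac{\pi+o(1)}{2\alpha},\qquad\sum_{i<m}\log\frac1{a_i}\le Cm,\qquad\sqrt{1-a_{i+1}}-\sqrt{1-a_i}\le\alpha,\tag{9}$$
*with the following property. For every $W$ and $\nu\in\mathbf R^W$ there is $g\in\mathcal M_W$, with values in one of these sets, such that $\sum_kg_k\le2D(\nu)$ and*
$$R(g,\nu)\le[1+\alpha^2/3+o(\alpha^2)]D(\nu).$$
*The remainders depend on $\alpha$ only.*

Proof. Let $K=\lceil1/\alpha\rceil$. For $0\le j<K$ let $V_j$ consist of those points of $[\alpha^2,\pi/2-\alpha^2]$ that have one of the forms
$$\alpha(i+j/K),\qquad\alpha^2(1+\sqrt\alpha)^i,\qquad\pi/2-\alpha^2(1+\sqrt\alpha)^i,\qquad i=0,1,\dots$$
The levels are $\cos^2v$, $v\in V_j\cup\{0,\pi/2\}$. There are $O(\alpha^{-1/2}\log(1/\alpha))$ points of the last two forms, and $\log\cos v$ is integrable. This gives (9).

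Write the oracle as $h_k=\cos^2u_k$ with $u_k\in(0,\pi/2]$. Put $g_k=1$ if $u_k<\alpha^2$, and $g_k=0$ if $u_k>\pi/2-\alpha^2$. In both cases the $k$th term of $Q(h,g)$ is at most $2\alpha^4h_k$.

Otherwise put $g_k=\cos^2v_k$, where $v_k$ is the point of $V_j$ nearest to $u_k$, the smaller one in case of a tie. Then $|v_k-u_k|\le\sqrt\alpha\min(u_k,\pi/2-u_k)$. The identity $\cos^2u-\cos^2v=\sin(v-u)\sin(v+u)$ therefore gives
$$\frac{(g_k-h_k)^2}{1-h_k}\le4(1+\sqrt\alpha)^2h_k(v_k-u_k)^2.$$
Moreover, $|v_k-u_k|$ does not exceed the distance from $u_k$ to $\alpha(\mathbf Z+j/K)$. The mean square of this distance over $j$ is $\alpha^2[1/12+O(\alpha)]$. So for some $j$ we have $Q(h,g)\le[\alpha^2/3+o(\alpha^2)]D(\nu)$.

The sequence $g$ is monotone, jumps only where $h$ does, and satisfies $g_k\le2h_k$. It remains to apply (6). □

Such a smoother can be written as
$$g_k=\sum_{i<m}(a_i-a_{i+1})\mathbf 1\{k\le t_i\},\qquad0\le t_0\le\dots\le t_{m-1},\tag{10}$$
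with integer $t_i$.

**Lemma 3** *Fix a set of levels, a number $B\ge1$ and an integer $b\ge1$. Round each $t_i$ up to a multiple $t_i'$ of $b$. The smoothers (10) with $\sum_kg_k\le2B$ produce at most $[C(1+\alpha B/b)]^m$ vectors $(t_i')$.*

Proof. Let $n_i=(t_i'-t_{i-1}')/b$, with $t'_{-1}=0$. Rounding increases $\sum_kg_k$ by less than $b$, so $\sum_ia_in_i\le2B/b+1$. The unit cubes with lower corners $(n_i)$ lie in the simplex $\{z\ge0:\sum_ia_iz_i\le2B/b+1+m\}$. Its volume is $(2B/b+1+m)^m/(m!\prod_{i<m}a_i)$, and we use (9). □

The following lemma is the source of the logarithm in (2).

**Lemma 4** *Fix a small $\eta>0$. For every $T\ge1/\varepsilon$ there is a random signal $\nu$, supported on $k\le C_\eta T$, such that for $W\ge C_\eta T$ and every $g\in\mathcal M_W$*
$$\mathbf P\{g\text{ serves }\nu\}\le\exp\Big\{-\frac{\pi-C\eta-o(1)}{4\sqrt{3\varepsilon}}\log\frac1\varepsilon\Big\},\qquad\varepsilon\to0.$$
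*Here $C$ is absolute and $o(1)$ is uniform in $g$, $T$ and $W$. For small $\varepsilon$ the probability is zero unless $c_\eta T\le\|g\|^2\le3T$.*

Proof. *The signal.* Put
$$\gamma=\eta\sqrt\varepsilon,\qquad M=\Big\lfloor\frac{\pi/2-2\eta}\gamma\Big\rfloor,\qquad a_i=\cos^2(\eta+i\gamma),\qquad\ell_i=\Big\lceil\frac T{Ma_i}\Big\rceil,\qquad1\le i\le M.$$
Let $c_0=0$ and $c_i=\ell_1+\dots+\ell_i+U_i$, where the $U_i$ are independent and uniform on $\{0,\dots,\lfloor\eta T/M\rfloor\}$. The block $B_i=(c_{i-1},c_i]$ has length between $(1-\eta)T/(Ma_i)$ and $(1+2\eta)T/(Ma_i)$. Set
$$\nu_{c_i}^2=|B_i|\,\frac{a_i}{1-a_i},$$
and $\nu_k=0$ elsewhere. The oracle $h$ equals $a_i$ on $B_i$ and vanishes after $c_M$. Hence $D(\nu)\le(1+2\eta)T$, and
$$\bar S_k-S_k=(k-c_{i-1})\,\frac{a_i}{1-a_i},\qquad c_{i-1}\le k<c_i.$$

If $g$ serves $\nu$, each of the last two terms in (6) is at most $(1+2\eta)\varepsilon T$. In particular $\|g-h\|^2\le2\varepsilon T$, which proves the assertion about $\|g\|^2$.

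Replacing $g$ by $\min(g,\cos^2\eta)$ increases neither term, so we may assume that $g\le\cos^2\eta$. The measure $\mu$ with masses $\mu_k=g_k-g_{k+1}$ has total mass at most one, and $F_{k+1}-F_k\ge2\mu_k\sin^2\eta$. Thus, if $g$ serves $\nu$,
$$\sum_{i=1}^M\ \sum_{c_{i-1}<k<c_i}(k-c_{i-1})\mu_k\le C_\eta\varepsilon T.\tag{11}$$

*Hits are rare.* Let $\Lambda=\log(1/\varepsilon)$ and $z=\lceil\varepsilon\Lambda T\rceil$, so that $z=o(T/M)$. Call $i\in[0,M-1]$ a *hit* if its zone $[c_i,c_i+z)$ has $\mu$-mass at least $\sqrt\varepsilon/\Lambda$. These events are independent. For $i\ge1$ the variables $c_i$ have disjoint ranges and take each value with probability at most $M/(\eta T)$. By the Markov inequality,
$$\sum_{i\ge1}\mathbf P\{i\text{ is a hit}\}\le\frac\Lambda{\sqrt\varepsilon}\cdot\frac{zM}{\eta T}\le C_\eta\Lambda^2.$$
Consequently, for every integer $s\ge1$,
$$\mathbf P\{\text{at least }s\text{ hits with }i\ge1\}\le(eC_\eta\Lambda^2/s)^s.\tag{12}$$

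*Many hits are needed.* Suppose that $g$ serves $\nu$. Remove from $\mu$ the zones of the hits. By (11), the remaining mass on $[1,c_M)$ is at most $C_\eta\varepsilon T/z+M\sqrt\varepsilon/\Lambda=O(1/\Lambda)$. Call $B_i$ *rough* if the remaining mass on $[c_{i-1},c_i)$ exceeds $\sqrt{\varepsilon/\Lambda}$. There are $o(\varepsilon^{-1/2})$ rough blocks.

Cut the sequence $B_1,\dots,B_M$ after each $B_i$ for which $i$ is a hit, on both sides of each rough block, and after every $\lceil\eta^{-2}\rceil$ blocks. This produces $r$ runs of consecutive blocks, where
$$r\le\#\{\text{hits}\}+[\pi\eta/2+o(1)]\varepsilon^{-1/2}.\tag{13}$$

Consider a run of $p\ge2$ blocks, and let $a$ be one of its levels. After deletion of the first $z$ points of the run, $g$ varies on it by at most $p\sqrt{\varepsilon/\Lambda}=o(\gamma)$. Consecutive levels differ by $[2+o(1)]\gamma\sqrt{a(1-a)}$, and each block retains at least $[1-\eta-o(1)]T/(Ma)$ points. Since $\min_x\sum_{j=1}^p(j-x)^2=(p^3-p)/12$, the run contributes at least
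$$(1-2\eta)\frac{T\gamma^2}{3M}(p^3-p)$$
to $Q(h,g)$. The same bound is trivial for $p=1$. The run lengths sum to $M$, so by convexity
$$(1+2\eta)\varepsilon T\ge Q(h,g)\ge(1-2\eta)\frac{T\gamma^2}3\Big(\frac{M^2}{r^2}-1\Big).$$
Hence $r\ge(\pi-C\eta)/\sqrt{12\varepsilon}$. By (13) the number of hits with $i\ge1$ satisfies the same bound with a larger absolute $C$. Substituting it into (12) proves the lemma. □

**Proof of Theorem 2.** *Lower bound in (2).* Apply Lemma 4 along a geometric sequence of values $T\in[1/\varepsilon,W/C_\eta]$, with ratio so large that the intervals $[c_\eta T,3T]$ are disjoint. Since $W\ge\varepsilon^{-2}$, there are at least $c'_\eta\log W$ such values. For each of them the union bound requires at least the reciprocal of the probability bound in Lemma 4 as the number of members. No member is counted twice. Finally let $\eta\to0$.

*Lower bound in (3).* Take $M$ consecutive blocks of length $\ell$. For $\omega\in\{0,1\}^M$ put
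$$h^\omega_k=\frac12-\frac{2i-\omega_i}{8M}\quad\text{on the }i\text{th block},\qquad h_k^\omega=0\quad\text{for }k>M\ell.\tag{14}$$
These smoothers are monotone. If $g$ serves the signal associated with $h^\omega$ by Lemma 1(a), then $\|g-h^\omega\|^2\le\varepsilon M\ell/2$.

By the Varshamov–Gilbert bound (Tsybakov (2009), Lemma 2.9), for $M\ge8$ there are at least $2^{M/8}$ words with pairwise Hamming distances at least $M/8$. For any two of them $\|h^\omega-h^{\omega'}\|^2\ge\ell/(512M)$. With $M=\lfloor1/(33\sqrt\varepsilon)\rfloor$ this exceeds $2\varepsilon M\ell$, so no $g$ serves both signals. Moreover, a serving $g$ has $M\ell/25\le\|g\|^2\le M\ell/3$. The lengths $\ell=100^j\le W/M$ therefore require disjoint sets of members, which gives the factor $c\log W$.

*Upper bound in (2).* All the smoothers constructed below are set to zero for $k>W$. The coordinates beyond $W$ then add the same amount to all risks, so we may take $\nu\in\mathbf R^W$. Write $D=D(\nu)\le W$. Let $B$ be the least of the numbers $1,2,4,\dots$ with $B\ge D$. It takes at most $2+\log_2W$ values, and $B\le2D$ unless $B=1$.

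Take $g$ from Lemma 2 and round its jump positions up to multiples of
$$b=\lceil\alpha^2B/\log(1/\alpha)\rceil.$$
The bias does not increase. The variance increases by at most $\sum_i(a_i^2-a_{i+1}^2)(b-1)=b-1=o(\alpha^2)D$. For $\alpha^2=3(1-\eta)\varepsilon$ the rounded smoother thus serves $\nu$. By Lemma 3 the total number of rounded smoothers is at most
$$(2+\log_2W)\exp\Big\{\frac{\pi+o(1)}{2\alpha}\log\frac1\alpha\Big\}.$$
Letting $\eta\to0$ completes the proof of (2).

*Upper bound in (3).* We round the jump positions much more coarsely and remove the rounding error in the mean. The device is the randomized truncation of McLeish (2011) and Rhee and Glynn (2015).

Take the same $g$ from Lemma 2 and write
$$F_k=(1-g_k)^2=\sum_{i<m}d_i\mathbf 1\{k>t_i\},\qquad d_i=(1-a_{i+1})^2-(1-a_i)^2.$$
Let $b=2^p$ be the largest power of two not exceeding $\max(1,\alpha B)$. For $0\le j\le p$ let $t_{ij}$ be $t_i$ rounded up to a multiple of $2^{-j}b$. Then $t_{ip}=t_i$, and the interval $(t_{ij},t_{i,j-1}]$ has length $0$ or $2^{-j}b$.

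Let $K_i$ be independent nonnegative integers with $\mathbf P\{K_i\ge j\}=(2/3)^j$, and define
$$\chi_i(k)=\mathbf 1\{k>t_{i0}\}+\sum_{j=1}^{\min(K_i,p)}(3/2)^j\,\mathbf 1\{t_{ij}<k\le t_{i,j-1}\},$$
$$\widetilde F_k=\sum_{i<m}d_i\chi_i(k),\qquad\widetilde g_k=\big[1-\widetilde F_k^{1/2}\big]_+.$$
We have $\mathbf E\chi_i(k)=\mathbf 1\{k>t_i\}$. Hence $\mathbf E(1-\widetilde g_k)^2\le\mathbf E\widetilde F_k=F_k$, and the mean bias does not increase.

For the variance note that $\sum_k\operatorname{Var}\chi_i(k)\le b\sum_{j=1}^p(3/4)^j\le6\alpha D$, the sum being empty if $b=1$. If $F_k=0$, then $\widetilde g_k=g_k$. Otherwise the inequality $\sqrt x\ge1+(x-1)/2-(x-1)^2/2$, $x\ge0$, gives
$$\mathbf E\widetilde g_k^2\le g_k^2+2\big(F_k^{1/2}-\mathbf E\widetilde F_k^{1/2}\big)\le g_k^2+F_k^{-3/2}\sum_{i<m}d_i^2\operatorname{Var}\chi_i(k).$$
The $i$th variance vanishes unless $k>t_i$, and then $F_k\ge(1-a_{i+1})^2$. By (9),
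$$\frac{d_i^2}{(1-a_{i+1})^3}\le16\big(\sqrt{1-a_{i+1}}-\sqrt{1-a_i}\big)^2\le16\alpha^2.$$
Therefore $\mathbf E\|\widetilde g\|^2\le\|g\|^2+96m\alpha^3D$, and $\mathbf ER(\widetilde g,\nu)\le(1+C\alpha^2)D$.

By the Chernoff bound, the event $\sum_iK_i\le C_0m$ has probability at least $1-e^{-m}$ for an absolute $C_0$. Since $R\ge0$, some realization in this event has risk at most $(1+C\alpha^2)D/(1-e^{-m})$. It serves $\nu$ if $\alpha=c\sqrt\varepsilon$ with a small absolute $c$.

Given $B$ and the levels, such a realization is determined by the vector $(t_{i0})$, the vector $(K_i)$, and at most $C_0m$ binary digits saying which of the intervals used are empty. Each of the three takes at most $e^{Cm}$ values, the first by Lemma 3. This proves (3). □

It remains to prove Theorem 3. We study $\widehat h$ through its level sets, as is customary in isotonic estimation since Groeneboom (1985). Let $h$ be the oracle of $\nu$, and put
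$$A(x)=\sum_{k\le x}(1+\nu_k^2),\qquad U(x)=\sum_{k\le x}y_k^2-A(x),\qquad V(x)=\sum_{k\le x}(y_k\xi_k-1).$$

**Lemma 5** *Let $t\ge1$ and $0<\rho\le1$, and let $\widehat x$ maximize $\sum_{k\le x}(y_k^2-t)$ over $0\le x\le W$. If $q$ is the number of indices $k\le W$ with $|\log(t(1-h_k))|\le\rho$, then*
$$\mathbf EV(\widehat x)\le C(\rho^{-1}+\sqrt{tq}).$$

Proof. The least concave majorant of $A$ has slopes $1/(1-h_k)$. Let $x_-$ be the number of slopes greater than $te^\rho$, and $x_+$ the number of slopes not less than $te^{-\rho}$. Then $x_+-x_-=q$, and $A$ touches its majorant at both points. Therefore
$$A(x)-A(x_+)\le te^{-\rho}(x-x_+)\quad(x>x_+),\qquad A(x_-)-A(x)\ge te^\rho(x_--x)\quad(x<x_-).$$
Let $x^\circ$ be the point of $[x_-,x_+]$ nearest to $\widehat x$. These inequalities and the definition of $\widehat x$ imply $U(\widehat x)-U(x^\circ)\ge\rho|A(\widehat x)-A(x^\circ)|/2$. Hence
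$$V(\widehat x)\le\max_{x_-\le x\le x_+}V(x)+\Big[(U+V)(\widehat x)-(U+V)(x^\circ)-\frac\rho2|A(\widehat x)-A(x^\circ)|\Big].\tag{15}$$
By the Doob inequality the first term has mean at most $2\sqrt{2[A(x_+)-A(x_-)]}\le C\sqrt{tq}$.

The increments $\zeta_k=3\nu_k\xi_k+2(\xi_k^2-1)$ of $U+V$ are independent, and $\log\mathbf Ee^{s\zeta_k}\le9s^2(1+\nu_k^2)$ for $|s|\le1/8$. Apply the maximal inequality for exponential supermartingales with $s=\rho/18$ to the right of $x_+$, and with $s=-\rho/18$ to the left of $x_-$. It shows that the bracket in (15) exceeds $z>0$ with probability at most $2e^{-\rho z/18}$. So its mean is at most $36/\rho$. □

**Proof of Theorem 3.** *Upper bound.* The criterion in (5) is an unbiased estimator of $R$. For every $g\in\mathcal M_W$, the loss $\|gy-\nu\|^2$ equals the criterion at $g$, plus $2\sum_kg_k(y_k\xi_k-1)$, plus a centered variable that does not depend on $g$. Hence
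$$\mathbf E\|\widehat hy-\nu\|^2\le D+2\int_0^1\mathbf EV(\widehat x(u))\,du,\tag{16}$$
where $D=D(\nu)$ and $\widehat x(u)=\#\{k:\widehat h_k>u\}$. Notice that
$$(1-g)^2y^2+2g=y^2+2\int_0^g[1-(1-u)y^2]\,du.$$
The largest maximizer of $\sum_{k\le x}(y_k^2-t)$ is nonincreasing in $t$, so (5) can be minimized level by level. Thus for almost all $u$, Lemma 5 applies to $\widehat x(u)$ with $t=1/(1-u)$.

Let $u_0=1/(2\sqrt W)$. For $u<u_0$ take $\rho=u_0$. Since $q\le W$, these levels contribute $O(1)$ to (16). For $u\ge u_0$ take
$$\rho(u)=\min(\rho_0\sqrt u,\ u/4),\qquad\rho_0=(1+D)^{-1/3}.$$
Then $\int_{u_0}^1du/\rho(u)\le2/\rho_0+4\log(1/u_0)$.

If $k$ is counted in $q=q(u)$, then $|h_k-u|\le2\rho(u)\le u/2$. So $u\le2h_k$, and $\log(1-u)$ lies within $\rho_0\sqrt{2h_k}$ of $\log(1-h_k)$. Summing over $k$ we get
$$\int_{u_0}^1\frac{q(u)\sqrt u}{1-u}\,du\le4\rho_0\sum_kh_k=4\rho_0D.$$
The Cauchy–Schwarz inequality now gives $\int_{u_0}^1\sqrt{q(u)/(1-u)}\,du\le\sqrt{8\rho_0D}$. Substitution into (16) proves the upper bound.

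*Lower bound.* We use Assouad's argument. Take the smoothers (14) with $M=\lfloor T^{1/3}\rfloor$ and $\ell=M^2$. Let $\omega$ be uniform on $\{0,1\}^M$. Given $\omega$, let the $\nu_k$ be independent $\mathcal N(0,h_k^\omega/(1-h_k^\omega))$.

The signal is supported on $k\le T$, so $D(\nu)\le T$. Also $\mathbf ED(\nu)\le\mathbf ER(h^\omega,\nu)=\mathbf E\sum_kh_k^\omega$. Given $(\omega,y)$, the variable $\nu_k$ has mean $h_k^\omega y_k$ and variance $h_k^\omega$. Therefore
$$\mathbf E\big[\|\widetilde\nu-\nu\|^2-D(\nu)\big]\ge\mathbf E\|\widetilde\nu-h^\omega y\|^2.$$

Fix all coordinates of $\omega$ except the $i$th, and let $P_0,P_1$ be the two resulting laws of $y$. They differ only on the $i$th block, where the ratio of the variances lies in $[1,1+1/(4M)]$. The Kullback divergence of $P_1$ from $P_0$ is at most $\ell/(64M^2)=1/64$, so their total variation distance is less than $0.1$.

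Let $y_{(i)}$ be the part of $y$ on this block. Its variances are at least one, so $P_0\{\|y_{(i)}\|^2\ge\ell/4\}\ge1/2$. Hence the block contributes at least
$$\frac1{4(8M)^2}\int\|y_{(i)}\|^2\min(dP_0,dP_1)\ge\frac{0.4\,\ell}{16(8M)^2}=\frac1{2560}.$$
Summing over the $M$ blocks completes the proof. □
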